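# Contest Architecture, One Disclosure at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a simpler, self-contained proof of Hinnosaar's (2019) classification of optimal disclosure policies in sequential contests. The setting is the original one: identical players, a smooth and decreasing marginal benefit of effort, well-behaved best responses, and higher-order strategic substitutes. The proof compares contests that differ by one disclosure. It establishes every claim in the classification except one, which I show is false: with many players, the sequential contest need not maximize effort inequality. It also shows that the first-mover contest maximizes the highest payoff for any number of players.

*JEL*: C72, C73, D72, D82

*Keywords*: contest design, public disclosure, sequential games, Stackelberg oligopoly

## 1 Introduction

This paper revisits the design of contests in which earlier efforts can be revealed to later players. A regulator decides how often lobbying expenditures are published, or whether entrants can see the capacity already installed in a market. Each disclosure gives some players a chance to discourage others, so it changes both the level and the distribution of effort.

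Which policy is best depends on what the designer wants. Hinnosaar (2019) minimizes and maximizes eight objectives: the total, the lowest, and the highest effort and payoff, and the inequality in each. His main result, stated as Propositions 1–5, is that three familiar structures solve almost all of these problems. They are the *simultaneous* contest, the *first-mover* contest, and the *sequential* contest. Five of the sixteen answers are stated for a linear marginal benefit or for many players.

My goal is to derive this classification directly from the model. The original proof imports an equilibrium characterization, a theorem ranking contests by vectors of information measures, and a limit theorem. It then permutes periods and transfers players between them, tracking these measures and the monotonicity of higher-order curvature terms.

I use the final marginal benefit $p$ as the variable. A period with $m$ players then acts as the operator $1+m\theta$, where $\theta=p\,\frac{d}{dp}$, and a disclosure that splits a period is the identity
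$$(1+a\theta)(1+b\theta)=1+(a+b)\theta+ab\,\theta^2 .$$
Three short comparisons follow.

1. Every disclosure raises total effort and lowers the last player's effort.
2. A disclosure right after the first player raises her effort and payoff.
3. Once she moves alone, every further disclosure lowers her payoff.

The first comparison settles eight problems. The second shows at once that four others require a single leader, with no rearrangement of players. The third removes the need for linearity or limits when maximizing the highest payoff.

Under the assumptions of Section 2, I obtain all claims of the five propositions except one. The claim that the sequential contest maximizes effort inequality in large contests is false whenever the marginal benefit is analytic with nonzero second derivative at the saturation point (Proposition 6). It holds in the linear case, and it holds asymptotically.

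The proof also closes two gaps. The original argument treats the curvature terms as monotone between equilibria, although they are signed only at equilibria. It also applies a limit theorem for a fixed number of periods to contests with arbitrarily many. For an analytic marginal benefit, the missing uniform limit takes a few lines. The general smooth case is the one technical argument here, and it is confined to Appendix C.

The closest earlier work is Hinnosaar (2024). The inverted best-response method, the equilibrium formula, the earlier-mover advantage, and the effects of disclosure and reordering on total effort are his. I reprove them in the new variable. Kahana and Klunover (2018) solve the fully sequential lottery contest. For the linear case and fixed-period limits, see Daughety (1990), Anderson and Engers (1992), and Hinnosaar (2021). Fabinger and Weyl (2018) iterate operators like $1+m\theta$ on sums of powers to solve supply chains. From Hinnosaar (2019) I keep several short steps: the welfare derivative, the averaging and swapping arguments for minimizers, the comparisons between maximizers, and the linear calculations.

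Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Model

Each of $n\ge2$ players chooses an effort $x_i\ge0$ on arrival and receives $u_i=x_ih(X)$, where $X=\sum_i x_i$. The designer commits to the times at which cumulative effort is announced. This gives a *contest* $\mathbf n=(n_1,\dots,n_T)$: the $n_t\ge1$ players of period $t$ see the total effort of earlier periods and move simultaneously. I study pure-strategy subgame-perfect equilibria and mark equilibrium values with a star.

The marginal benefit $h$ is smooth with $h'<0$ on $[0,\overline X]$, zero at $\overline X$, and negative beyond it. I maintain the two technical assumptions of Hinnosaar (2019), stated in Appendix A.2: best responses are well-behaved, and efforts are higher-order strategic substitutes at equilibrium. Results for a fixed $n$ use only the derivatives that appear in these assumptions. In results for large $n$, the function $h$ is fixed and infinitely differentiable, and the assumptions hold for all large $n$.

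**Example 1 (Linear).** $h(X)=1-X$.

**Example 2 (Quadratic Demand).** $h(X)=\frac12\left(\sqrt{5-4X}-1\right)$ on $[0,1]$. This is an oligopoly with zero costs and demand $X=1-p-p^2$.

One contest is *more informative* than another if it is obtained by adding disclosures. The *simultaneous* contest is $(n)$, the *sequential* contest is $(1,\dots,1)$, and the *first-mover* contest is $(1,n-1)$. A contest has a *single leader* if $n_1=1$.

## 3 Optimal Contests

All propositions are under the assumptions of Section 2. The first five are numbered as in Hinnosaar (2019).

### 3.1 Total Effort and Total Welfare

A player whose effort is revealed can use it to discourage her followers, and total effort rises as a result. Since the total already exceeds the monopoly level, the players lose as a group.

**Proposition 1 (Total Effort and Total Welfare).** *Each disclosure strictly raises total effort and strictly lowers total welfare $\sum_i u_i^*$. Hence the simultaneous contest has the least total effort and the most welfare, and the sequential contest has the most total effort and the least welfare.*

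### 3.2 Lowest Effort and Lowest Payoff

Efforts and payoffs decline from period to period, so player $n$ has the lowest of each. She has nobody to discourage, and disclosures only work against her.

**Proposition 2 (Lowest Effort and Lowest Payoff).** *Each disclosure strictly lowers the lowest effort and the lowest payoff. Both are therefore largest in the simultaneous contest and smallest in the sequential contest.*

### 3.3 Highest Effort and Highest Payoff

Player 1 has the highest effort and payoff. If she shares the first period, revealing her effort to the others in it makes her more aggressive.

**Proposition 3 (Highest Effort).** *The simultaneous contest minimizes the highest effort, and every maximizer has a single leader. In single-leader contests, the highest effort equals $\overline X/2$ if $h$ is linear, and in general it tends to $\overline X/2$ uniformly as $n\to\infty$. All such contests are thus optimal in the linear case and asymptotically optimal in general.*

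The same disclosure helps her, because she could repeat her old effort and obtain the old outcome. Disclosures among her followers hurt her, because they leave her a smaller residual market.

**Proposition 4 (Highest Payoff).** *Every minimizer of the highest payoff has $n_1\ge n_t$ for all $t$. For linear $h$ or sufficiently large $n$, the only minimizer is $(2,1,\dots,1)$.*

*For every $n$, the only maximizer is the first-mover contest. It is not more informative than any maximizer of the highest effort.*

### 3.4 Effort Inequality and Payoff Inequality

Effort inequality is $x_1^*-x_n^*$ and payoff inequality is $u_1^*-u_n^*$. Separating player 1 from her period raises the top and lowers the bottom, so it widens both gaps.

**Proposition 5 (Effort Inequality and Payoff Inequality).** *The simultaneous contest minimizes both inequalities, and every maximizer of either has a single leader.*

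*(a) A maximizer of effort inequality is not less informative than any maximizer of the highest effort. The sequential contest is the only maximizer if $h$ is linear. In general, its shortfall from the maximum vanishes as $n\to\infty$.*

*(b) A maximizer of payoff inequality is neither less informative than the maximizer of the highest payoff nor more informative than any maximizer of effort inequality. For linear $h$ or sufficiently large $n$, the only maximizer is the first-mover contest.*

The original version of part (a) asserts exact optimality for large $n$. But in nearly sequential contests the lowest effort is of order $2^{-n}$, while curvature moves the highest effort by an amount of order $(3/4)^n$. The term that a linear approximation discards therefore decides the comparison.

**Proposition 6 (Effort Inequality in Large Contests).** *Suppose that $h$ is analytic at $\overline X$ and $h''(\overline X)\ne0$, as in Example 2. For all sufficiently large $n$, either $(1,2,1,\dots,1)$ or $(1,3,1,\dots,1)$ has strictly greater effort inequality than the sequential contest.*

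## 4 Conclusions

Most of the classification follows from asking what one more disclosure does to the total, to the first player, and to the last player. Table 1 collects the answers.

| Objective | Minimizer | Maximizer |
|---|---|---|
| Total effort | Simultaneous | Sequential |
| Total welfare | Sequential | Simultaneous |
| Lowest effort | Sequential | Simultaneous |
| Lowest payoff | Sequential | Simultaneous |
| Highest effort | Simultaneous | Any single-leader‡ |
| Highest payoff | $(2,1,\dots,1)$† | First-mover |
| Effort inequality | Simultaneous | Sequential‡ |
| Payoff inequality | Simultaneous | First-mover† |

Table 1: Optimal contests under the assumptions of Section 2. Entries marked † are optimal for linear $h$ or large $n$. Entries marked ‡ are optimal for linear $h$ and asymptotically optimal as $n\to\infty$.

# Appendices

## A Notation, Assumptions, and Useful Results

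### A.1 Notation

Choose units so that $\overline X=1$ and $h'(1)=-1$. Call $p=h(X)$ the *price*, and let $F(p)=1-h^{-1}(p)$ be the distance from saturation. Then $F'>0$, $F(0)=0$, and $F'(0)=1$. With $\theta=p\,\frac{d}{dp}$, define
$$F_{\mathbf n}=(1+n_1\theta)\cdots(1+n_T\theta)F,\qquad P=\prod_{t=1}^T(1+n_t).$$
Write $\mathbf n^t=(n_{t+1},\dots,n_T)$, and write $(m,\mathbf r)$ for $m$ players followed by the contest $\mathbf r$. For the empty contest, set $F_\emptyset=F$ and $p_\emptyset=h(0)$. Multiplying out gives
$$F_{(a+b,\mathbf r)}=F_{(b,\mathbf r)}+a\,\theta F_{\mathbf r},\tag{1}$$
$$F_{(a,b,\mathbf r)}=F_{(a+b,\mathbf r)}+ab\,\theta^2F_{\mathbf r}.\tag{2}$$
The symbol $\sim$ means that the ratio of the two sides tends to one.

### A.2 Technical Assumptions

**Assumption 1 (Well-Behaved Best Responses).** For every contest $\mathbf n=(m,\mathbf r)$ with at most $n$ players, there is $p_{\mathbf n}\in(0,p_{\mathbf r}]$ such that $F_{\mathbf n}(p_{\mathbf n})=1$, $F_{\mathbf n}'>0$ on $(0,p_{\mathbf n}]$, and $F_{\mathbf n}>1$ on $(p_{\mathbf n},p_{\mathbf r}]$.

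**Assumption 2 (Higher-Order Strategic Substitutes).** For every $n$-player contest, $\theta^kF(p_{\mathbf n})\ge0$ for $2\le k\le T$, with strict inequality for $k=2$.

In the notation of Hinnosaar (2019), $f_t(X)=1-F_{\mathbf n^t}(h(X))$ and $g_k(X)=(\theta^kF)(h(X))$. Every smaller contest is a tail of an $n$-player contest, so these are his assumptions for the contests available to the designer, except that I allow equality for $k\ge3$. They hold in Examples 1 and 2, where $F=p$ and $F=p+p^2$ have positive coefficients.

Three consequences are used throughout. First, $p_{\mathbf n}$ is the smallest positive solution of $F_{\mathbf n}=1$. The factors $1+n_t\theta$ commute, so $p_{\mathbf n}$ does not depend on the order of the periods. Also,
$$p_{(a+b,\mathbf r)}<p_{(b,\mathbf r)}\le p_{\mathbf r},\tag{3}$$
because at the first of these prices $\theta F_{\mathbf r}>0$, and so $F_{(b,\mathbf r)}<1$ by (1).

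Second, expanding the product and using Assumption 2 gives, for every $n$-player contest $\mathbf n$,
$$\theta^2F_{\mathbf r}(p_{\mathbf n})>0\quad\text{whenever $\mathbf r$ has at most $T-2$ periods.}\tag{4}$$

Third, for $\mathbf r$ with fewer than $n$ players, let $\pi_{\mathbf r}(p)=p\,(1-F_{\mathbf r}(p))$. Its derivative is $1-F_{(1,\mathbf r)}$, so
$$\pi_{\mathbf r}\text{ strictly increases on }(0,p_{(1,\mathbf r)}]\text{ and strictly decreases on }[p_{(1,\mathbf r)},p_{\mathbf r}].\tag{5}$$

*Remark.* Tullock payoffs, $h(X)=1/X-1$, are singular at zero, so that $p_\emptyset=p_{(1)}=\infty$. With this reading, both assumptions hold for $n\ge3$ (Hinnosaar, 2024, Propositions 1 and 2). The proofs below apply if zero effort earns zero and optimality is not required of a lone last mover facing zero cumulative effort, who has no best response.

### A.3 Useful Results

**Lemma 1 (Equilibrium).** *Each contest has a unique equilibrium. Its price is $p_{\mathbf n}$, and each player in period $t$ chooses $\theta F_{\mathbf n^t}(p_{\mathbf n})>0$. This effort strictly decreases in $t$.*

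*Proof.* After cumulative effort $Y\ge1$, any positive effort makes a loss, so everyone chooses zero. I show by induction that after $Y<1$, the continuation $\mathbf r$ has a unique equilibrium, whose price is the solution of $F_{\mathbf r}(p)=1-Y$ in $(0,p_{\mathbf r}]$. For empty $\mathbf r$, this is the definition of $F$.

Consider a first-period player in $(m,\mathbf r)$, and let $Z$ be $Y$ plus the other efforts in her period. If $Z<1$, she obtains a positive price $p$ by choosing $x=1-Z-F_{\mathbf r}(p)$. Her payoff $px$ has derivative $1-Z-F_{(1,\mathbf r)}(p)$ in $p$. By Assumption 1, this derivative has one zero in $(0,p_{\mathbf r}]$, and it is positive before the zero and negative after it. At the zero, $x=\theta F_{\mathbf r}(p)>0$, which is feasible and profitable. Thus her effort is a best response exactly when it induces a price $p>0$ with $x=\theta F_{\mathbf r}(p)$.

In equilibrium, cumulative effort stays below one in this period, since a positive effort with a nonpositive payoff is never a best response. So the efforts form an equilibrium exactly when each equals $\theta F_{\mathbf r}(p)$, where $F_{\mathbf r}(p)=1-Y-m\theta F_{\mathbf r}(p)$. This equation reads $F_{(m,\mathbf r)}(p)=1-Y$. By Assumption 1, it has exactly one solution in $(0,p_{\mathbf r}]$, and that solution is at most $p_{(m,\mathbf r)}$. This completes the induction.

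Now take $Y=0$. Individual efforts in periods $t$ and $t+1$ differ by $n_{t+1}\theta^2F_{\mathbf n^{t+1}}(p_{\mathbf n})$, which is positive by (4). ∎

In the next two proofs, $p$ and $\hat p$ are the equilibrium prices before and after one disclosure is added.

**Lemma 2 (The Price and the Last Player).** *Each disclosure strictly lowers the price and $x_n^*$.*

*Proof.* Neither $p_{\mathbf n}$ nor $x_n^*=\theta F(p_{\mathbf n})$ depends on the order of the periods, so let the contests be $(a+b,\mathbf r)$ and $(a,b,\mathbf r)$. By (3), both prices are at most $p_{(b,\mathbf r)}\le p_{\mathbf r}$. By (2) and (4), $F_{(a+b,\mathbf r)}(\hat p)<1$. Hence $\hat p<p$.

On $[\hat p,p]$, Assumption 1 gives $F_{(a,b,\mathbf r)}\ge1\ge F_{(a+b,\mathbf r)}$, never with two equalities. By (2), $\theta^2F_{\mathbf r}>0$ on this interval. Now delete the periods of $\mathbf r$ one at a time. If $\mathbf r=(m,\mathbf s)$ and $\phi=\theta^2F_{\mathbf s}$, then $\phi+m\theta\phi>0$ says that $q^{1/m}\phi(q)$ increases on $[\hat p,p]$. Since $\phi(\hat p)>0$ by (4), $\phi$ is positive throughout. After the last deletion, $\theta^2F>0$ on $[\hat p,p]$, so $\theta F(\hat p)<\theta F(p)$. ∎

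**Lemma 3 (The First Player).** *If $n_1\ge2$, a disclosure right after player 1 strictly raises $x_1^*$ and $u_1^*$. If $n_1=1$, each disclosure strictly lowers $u_1^*$.*

*Proof.* In the first case, $(1+b,\mathbf r)$ becomes $(1,\mathbf s)$ with $\mathbf s=(b,\mathbf r)$. By Lemma 1 and (1), in both contests $x_1^*=1-F_{\mathbf s}$ and $u_1^*=\pi_{\mathbf s}$, evaluated at that contest's price. Lemma 2 and (3) give $\hat p<p<p_{\mathbf s}$. So her effort rises because $F_{\mathbf s}$ is increasing, and her payoff rises because $\pi_{\mathbf s}$ peaks at $\hat p$.

In the second case, $(1,\mathbf s)$ becomes $(1,\hat{\mathbf s})$. By (2) and (4), $F_{\hat{\mathbf s}}(\hat p)>F_{\mathbf s}(\hat p)$. Since $\pi_{\mathbf s}$ peaks at $p$, it follows that $\pi_{\hat{\mathbf s}}(\hat p)<\pi_{\mathbf s}(\hat p)<\pi_{\mathbf s}(p)$. ∎

**Lemma 4 (Linear and Large Contests).** *If $h$ is linear, then $p_{\mathbf n}=x_n^*=1/P$ and $x_1^*=1/(1+n_1)$. In general, $p_{\mathbf n}\sim1/P$ and $x_1^*\sim1/(1+n_1)$ as $n\to\infty$, uniformly over contests.*

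*Proof.* In the linear case $F=\theta F=p$, and Lemma 1 gives the formulas. The limits follow whenever
$$F_{\mathbf n}(z/P)\to z\quad\text{and}\quad(1+n_1)\,\theta F_{\mathbf n^1}(z/P)\to z\quad\text{uniformly in }z\in(0,2],\tag{6}$$
because the smallest solution of $F_{\mathbf n}(z/P)=1$ then tends to one. Both expressions in (6) combine $F,\theta F,\dots,\theta^TF$ with nonnegative coefficients that sum to $P$. So (6) holds if
$$\theta^kF(p)\sim p\quad\text{uniformly in }k\le T\text{ and }p\le2/P.\tag{7}$$
This covers bounded $T$, since $P>n$ and $\theta^kF(p)=p+O(p^2)$ for each $k$.

Next let $T$ be arbitrary and $h$ analytic at $1$, so that $F=\sum_{k\ge1}a_kp^k$ near zero, with $a_1=1$. Then
$$F_{\mathbf n}(z/P)=\sum_{k\ge1}a_k\rho_kz^k,\qquad\rho_k=\prod_{t=1}^T\frac{1+kn_t}{(1+n_t)^k}.\tag{8}$$
The second expression in (6) is the same series with term $k$ multiplied by $k(1+n_1)/(1+kn_1)\le2$. Bernoulli's inequality gives $\rho_k\le\rho_2^{k/2}$ for $k\ge2$. Also $\rho_2\to0$, since its factors are at most $\min\{3/4,2/n_t\}$, and either $T$ or some $n_t$ is at least $\sqrt n$. So both series equal $z+O(\rho_2)$, and (6) holds.

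Appendix C treats arbitrary $T$ without analyticity. ∎

## B Proofs

By Lemma 1, player 1 has the highest effort and payoff, and player $n$ has the lowest. By Lemmas 2 and 3, separating player 1 from a shared first period raises $x_1^*$ and $u_1^*$ and lowers $x_n^*$ and $u_n^*=p_{\mathbf n}x_n^*$. Hence every maximizer of the highest effort, the highest payoff, or either inequality has a single leader.

### B.1 Proof of Proposition 1 (Total Effort and Total Welfare)

A disclosure lowers $p_{\mathbf n}$, so it raises $X^*$. Welfare is $\pi_\emptyset(p_{\mathbf n})$, and $p_{\mathbf n}\le p_{(n)}<p_{(1)}$ by Lemma 2 and (3). So welfare falls by (5). ∎

### B.2 Proof of Proposition 2 (Lowest Effort and Lowest Payoff)

By Lemma 2, a disclosure lowers both factors of $u_n^*=p_{\mathbf n}x_n^*$. ∎

### B.3 Proof of Proposition 3 (Highest Effort)

In every contest $x_1^*\ge X^*/n$. The simultaneous contest attains equality and minimizes $X^*$. Maximizers have a single leader, and Lemma 4 with $n_1=1$ gives the remaining claims. ∎

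### B.4 Proof of Proposition 4 (Highest Payoff)

Every other single-leader contest adds disclosures to $(1,n-1)$. So $(1,n-1)$ is the only maximizer, by Lemma 3, and it is not more informative than any maximizer of the highest effort.

For minimization, suppose that $n_1<n_t$, and let $\mathbf r$ list the other $T-2$ periods. Swapping periods $1$ and $t$ preserves the price. By (1) and (4), it lowers $x_1^*$ by $(n_t-n_1)\theta^2F_{\mathbf r}(p_{\mathbf n})>0$. So $\mathbf n$ is not a minimizer.

For linear $h$, Lemma 4 gives
$$1/u_1^*=(1+n_1)P\le(1+n_1)^2\,2^{n-n_1}.$$
The bound is $\frac94\cdot2^n$ for $n_1=2$, and $(2,1,\dots,1)$ attains it. For every other $n_1$, the bound is at most $2\cdot2^n$. A later period with $m\ge2$ players multiplies the bound by $(1+m)/2^m\le3/4$. Thus in every other contest, $u_1^*$ is at least $9/8$ times its value in $(2,1,\dots,1)$. This margin does not depend on $n$, so by Lemma 4 the same contest is the only minimizer for general $h$ and large $n$. ∎

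### B.5 Proof of Proposition 5 (Effort Inequality and Payoff Inequality)

Both inequalities are zero in the simultaneous contest.

(a) A contest that is less informative than a maximizer of $x_1^*$ has a weakly lower $x_1^*$ and, by Lemma 2, a strictly higher $x_n^*$. It therefore cannot maximize $x_1^*-x_n^*$. With a single leader and linear $h$, effort inequality is $1/2-1/P$, and only the sequential contest maximizes $P$. In general $x_n^*\le1/n$, so effort inequality tends to $1/2$ uniformly over single-leader contests.

(b) No single-leader contest is less informative than $(1,n-1)$. A contest that is more informative than a maximizer of $x_1^*-x_n^*$ has a strictly lower price, so it cannot maximize $p_{\mathbf n}(x_1^*-x_n^*)$.

With a single leader and linear $h$, payoff inequality is $(1/2-1/P)/P$, which strictly decreases for $P\ge4$. Here $P\ge2n\ge4$, and $P=2n$ only in the first-mover contest.

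For large $n$, Lemma 4 gives $u_1^*-u_n^*\sim1/(2P)$ uniformly over single-leader contests. The first-mover contest has $P=2n$. Every other one equals or refines some $(1,a,b)$ with $a+b=n-1$, so it has $P\ge2(1+a)(1+b)\ge4(n-1)$. Hence the first-mover contest is eventually the only maximizer. ∎

### B.6 Proof of Proposition 6 (Effort Inequality in Large Contests)

Consider $(1,m,1,\dots,1)$ for $m=1,2,3$, where $m=1$ is the sequential contest. In (8), $a_2=-h''(1)/2\ne0$ and
$$\rho_2=c_m(3/4)^n,\qquad c_1=1,\quad c_2=\tfrac{80}{81},\quad c_3=\tfrac{28}{27}.$$
Let $z=Pp_{\mathbf n}$, which tends to one. Subtract $\frac12F_{\mathbf n}(p_{\mathbf n})=\frac12$ from $x_1^*$ and use $\rho_k\le\rho_2^{k/2}$:
$$x_1^*-\frac12=\sum_{k\ge2}\left(\frac{k}{k+1}-\frac12\right)a_k\rho_kz^k=\left(\frac{a_2}{6}+o(1)\right)\rho_2 .$$
Since $x_n^*=\theta F(p_{\mathbf n})=O(2^{-n})$,
$$x_1^*-x_n^*=\frac12+\left(\frac{a_2c_m}{6}+o(1)\right)\left(\frac34\right)^n .$$
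For large $n$, the choice $m=2$ beats $m=1$ if $a_2<0$, and $m=3$ does so if $a_2>0$. ∎

## C Large Contests without Analyticity

This appendix completes Lemma 4 for smooth $h$. The case of bounded $T$ is settled, so it suffices to prove the limits uniformly as $T\to\infty$. Let $z_{\mathbf n}=Pp_{\mathbf n}$, and let $q_j$ be the price in the sequential contest with $j$ players. Call a one-player period *solo*.

I use two classical facts. The first is that polynomials are dense in $L^2((0,\infty),e^{-t}dt)$. The second is the Landau–Kolmogorov inequality on a half-line (Gorny, 1939), written here in the variable $\log p$. It says that there is an absolute constant $K$ such that, for smooth $R$ with $R$ and $\theta^jR$ bounded on $(0,p]$,
$$\|\theta^kR\|\le K^j\,\|R\|^{1-k/j}\,\|\theta^jR\|^{k/j},\qquad0\le k\le j,$$
where $\|\cdot\|$ is the supremum norm on $(0,p]$.

**Step 1.** *Fix $\varepsilon\in(0,1)$. As $j\to\infty$, $\theta^kF(p)\sim p$ uniformly in $k\le(1-\varepsilon)j$ and $p\le q_j$.*

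First suppose also that $2^jp\le4$. By Assumption 1, $0\le(1+\theta)^iF\le1$ on $(0,q_j]$ for all $i\le j$. The binomial theorem then gives $\|\theta^jF\|\le2^j$. For a fixed $N$, write
$$F=p+\sum_{i=2}^{N-1}a_ip^i+R,\qquad R=O(p^N).$$
For $2\le i<N$, we have $\theta^kp^i=i^kp^i\le p\,(2^kp)^{i-1}$. This is $o(p)$ for $k\le(1-\varepsilon)j$ and bounded for $k=j$. So $\|\theta^jR\|\le3^j$ for large $j$, and the inequality above gives $\theta^kR(p)=O\big((3K)^jp^{N\varepsilon}\big)$. Since $p\le4\cdot2^{-j}$, this is $o(p)$ if $N$ is chosen large enough.

It remains to show that $2^jq_j\le4$ for large $j$. Otherwise, for infinitely many $j$, there is $i<j$ with $2<2^iq_j\le4$. Here $i\to\infty$, because $q_j\le p_{(j)}\to0$. Since $q_j\le q_i$, the two assumptions and the case just proved give the contradiction
$$1\ge(1+\theta)^iF(q_j)\ge\sum_{k\le3i/4}\binom ik\theta^kF(q_j)\sim2^iq_j>2 .$$

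In Steps 2 and 3, at least half of the periods of $\mathbf n$ are solo. Write $p=p_{\mathbf n}$ and $z=z_{\mathbf n}$, and note that $p\le q_T$ by (3).

**Step 2.** *We have $z\le1+o(1)$. If $\mathbf s$ is $\mathbf n$ with a fixed number $r\ge1$ of solo periods deleted, then $F_{\mathbf s}(p)=2^{-r}z+o(1)$.*

For a set $A$ of periods, let $n_A=\prod_{t\in A}n_t$ and $w_A=n_A\,\theta^{|A|}F(p)$. These weights are nonnegative and sum to $F_{\mathbf n}(p)=1$. Fix $\varepsilon<1/4$. Call $A$ *small* if $|A|\le(1-\varepsilon)T$, and *large* otherwise. By Step 1,
$$w_A\sim z\,n_A/P\quad\text{uniformly over small }A.\tag{9}$$
The numbers $n_A/P$ are the law of a random set that contains each period $t$ independently with probability $n_t/(1+n_t)$. It omits each solo period with probability $1/2$, so it is small with probability tending to one. Summing (9) gives $z\le1+o(1)$.

Next, $F_{\mathbf s}(p)$ is the total weight of the sets that omit the $r$ deleted periods. By (9), the small ones contribute $2^{-r}z+o(1)$. A large set omits fewer than $\varepsilon T$ periods, and the weights are symmetric in the at least $T/2$ solo periods. So the large sets that omit a given solo period have total weight at most $2\varepsilon$. The claim follows because $\varepsilon$ is arbitrary.

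**Step 3.** *We have $z_{(1,\mathbf n)}\sim\min\{2z_{\mathbf n},1\}$.*

The operator $1+\theta$ is inverted by $\phi(p)=\int_0^\infty(\phi+\theta\phi)(pe^{-t})\,e^{-t}dt$. Applying this $r$ times turns Step 2 into
$$\int_0^\infty\big[F_{\mathbf n}(pe^{-t})-ze^{-t}\big]\frac{t^{r-1}}{(r-1)!}\,e^{-t}dt\to0\qquad\text{for each }r\ge1.$$
The bracket is uniformly bounded. By density of polynomials, its $e^{-t}dt$-integral over any fixed interval tends to zero. Since $F_{\mathbf n}$ is increasing on $(0,p]$, it follows that $F_{\mathbf n}(yp)=yz+o(1)$ for each $y\in(0,1)$.

By (5), $v=p_{(1,\mathbf n)}/p$ maximizes $y\,(1-F_{\mathbf n}(yp))$ over $y\in(0,1]$. Take any subsequence on which $z\to z_0$ and $v\to v_0$. Monotonicity gives $\liminf F_{\mathbf n}(vp)\ge v_0z_0$, so $v_0(1-v_0z_0)\ge y(1-yz_0)$ for all $y\in(0,1)$. Hence $v_0=1/\max\{1,2z_0\}$. The claim follows from $z_{(1,\mathbf n)}=2vz$.

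**Step 4.** *The limits in Lemma 4 hold.*

Along the sequential contests, Step 3 says that $2^jq_j$ asymptotically doubles until it reaches one. So $2^jq_j\to1$.

Suppose that at most half of the periods are solo. Then $P\ge6^{T/2}$, so $T<0.8\log_2P$. Let $j=\lfloor\log_2P\rfloor-2$. For large $T$, we have $T\le0.9j$ and $2/P\le q_j$. Step 1 then gives (7), which proves the lemma for these contests.

Every other contest is, up to order, some $(1,\mathbf r)$ in which at least half of the periods of $\mathbf r$ are solo. By Step 3, there is $T_0$ such that $z_{(1,\mathbf r)}\ge\min\{z_{\mathbf r},1/2\}$ whenever $T>T_0$. The lemma already holds for contests with $T\le T_0$ and for those in the previous paragraph, so on them $z_{\mathbf n}$ has a lower bound $c\in(0,1/2]$. Induction on $T$ extends this bound to all contests.

Let $\lambda\ge c$ be the lower limit of $z_{\mathbf n}$ over all contests as $T\to\infty$. Step 3 and the case already proved give $\lambda\ge\min\{2\lambda,1\}$, so $\lambda\ge1$. Together with Step 2, this shows that $z_{\mathbf n}\to1$.

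Finally, in the contests that remain, (9) now shows that small sets carry weight $1-o(1)$. Therefore
$$n_1x_1^*=\sum_{A\ni1}w_A=\frac{n_1}{1+n_1}+o(1),$$
and so $x_1^*\sim1/(1+n_1)$. ∎
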